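\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\frakL}{\mathfrak{L}}
\newcommand{\frakM}{\mathfrak{M}}

\title[A short proof of complexity bounds for linear systems]{A short proof of the complexity bounds on neural networks that solve sparse linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
D\"orich, Maier, and Ullmer bounded the depth and the size of ReLU networks that map a sparse symmetric positive definite matrix and a right-hand side to the solution of the linear system. We give a short, self-contained proof of both of their bounds, with absolute constants. The network repeats one fixed step of a second-order Richardson iteration. A single quadratic identity controls the convergence, the propagation of multiplication errors, and the size of the iterates. Neither Chebyshev polynomials nor a calculus of networks is needed.
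\end{abstract}

\maketitle

\section{Introduction}

Consider the linear system
\begin{equation}\label{eq:system}
  Ax=r,
\end{equation}
where $A\in\R^{n\times n}$ is symmetric, has its eigenvalues in a given interval $[\lambda,\Lambda]\subset(0,\infty)$, and vanishes outside a given set of $\eta$ positions. We ask how many layers and weights suffice for a ReLU network to approximate the map $(A,r)\mapsto A^{-1}r$. Since $A$ is part of the input, the network has to multiply variables, which it can do only approximately.

Yarotsky~\cite{Yar17}, using the sawtooth functions of Telgarsky~\cite{Tel15}, showed that the cost of one product is logarithmic in the accuracy. On this basis, networks for matrix inversion were obtained in~\cite{KPRS22}, and Richardson iterations for elliptic problems were emulated in~\cite{MS24}. For the sparse system~\eqref{eq:system}, D\"orich, Maier, and Ullmer~\cite{DMU26} give two bounds. With $\kappa=\Lambda/\lambda$ and up to logarithmic factors, their Richardson network has $\kappa\eta$ weights and their cg-type network has $\sqrt\kappa\,\eta$ weights.

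The proof of the stronger bound in~\cite{DMU26} starts from the Chebyshev estimate for the conjugate gradient method. The resulting polynomial is expanded in Chebyshev polynomials of the second kind by an identity from~\cite{KL16}, normalized, and evaluated by Clenshaw's algorithm~\cite{Cle55}, whose stability requires a separate analysis. The network is assembled from the scalar product networks of~\cite{KPRS22} by the concatenation and parallelization rules of~\cite{PV18,EGJS22}. The weaker bound has its own construction and its own stability proof. We know of no other proof of these bounds.

Here both bounds are derived from three short lemmas, and no outside result is used. We replace the optimal polynomial by a two-step iteration with constant coefficients. Its momentum parameter is $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ instead of the classical optimal value $\rho^2$. This doubles the number of steps, which affects only the constant. In return, each step is a contraction in an explicit norm, so that convergence and stability become the same estimate. As all steps are identical, the layers of the network can simply be written down.

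The ingredients have a long history. The iteration is the second-order Richardson or heavy-ball method~\cite{Fra50,GV61,Pol64}, and its inexact execution was studied by Golub and Overton~\cite{GO88}. The norm is a damped form of the discrete energy of the leapfrog (St\"ormer--Verlet) scheme. Lyapunov functions of this kind for the heavy-ball method appear in~\cite{Orv23,MO23} and in~\cite[Sec.~4]{HB26}, where the energy decreases by the momentum factor in each step, as it does here. Our approximate product is a variant of Yarotsky's, written with a reflection map mentioned by Huybrechs~\cite[Sec.~3.3]{Huy25}. The contribution of this note is to combine these tools, with suitable parameters, into a direct proof of the bounds of~\cite{DMU26}.

\subsection*{Outline of the paper}
Section~\ref{sec:notation} contains the definitions and the bounds of~\cite{DMU26}. In Section~\ref{sec:results} we state a theorem that implies both. The network is built in Section~\ref{sec:prelim} and its error is estimated in Section~\ref{sec:proof}. Section~\ref{sec:ext} adds two refinements.

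\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. A sparsity pattern is a set $P\subset\{1,\dots,n\}^2$, and $\eta$ is its cardinality. Positive definite matrices have positive diagonal entries, so we assume that $P$ contains the diagonal. Hence $n\le\eta\le n^2$. For $0<\lambda<\Lambda$ and $c\ge1$, the set of admissible data is
\[
  \calD=\bigl\{(A,r) : A=A^\top,\ \operatorname{spec}(A)\subset[\lambda,\Lambda],\ A_{ij}=0\text{ for }(i,j)\notin P,\ \|r\|\le c\lambda\bigr\}.
\]
Note that $\|A^{-1}r\|\le c$ on $\calD$. We put
\[
  \kappa=\frac\Lambda\lambda,\qquad
  \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
  \rho_1=\frac{\kappa-1}{\kappa+1},
\]
so that $0<\rho<\rho_1<1$. In~\cite{DMU26}, the numbers $c$, $\kappa$, $\rho$ are called $c_{\mathrm{sc}}$, $\widehat\kappa$, $\rho_{1/2}$.

\begin{definition}
Let $y_+=\max\{y,0\}$, taken componentwise. A neural network $\Phi$ with $\frakL(\Phi)=L$ layers is given by matrices $W_1,\dots,W_L$ and vectors $b_1,\dots,b_L$ of matching sizes. It maps an input $\xi_0$ to
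\[
  \Phi(\xi_0)=W_L\xi_{L-1}+b_L,\qquad\text{where }\ \xi_t=(W_t\xi_{t-1}+b_t)_+\ \text{ for }1\le t<L.
\]
Its number of weights $\frakM(\Phi)$ counts the non-zero entries of all $W_t$ and $b_t$.
\end{definition}

\begin{remark}
Our networks receive $r$ and the $\eta$ entries $A_{ij}$ with $(i,j)\in P$. To accept the full matrix, that is, an input of dimension $n(n+1)$, insert zero columns into $W_1$. This changes neither $\frakL$ nor $\frakM$.
\end{remark}

The two results to be proved read as follows.

\begin{theorem}[{\cite[Thms.~3.1 and~3.2]{DMU26}}]\label{thm:DMU}
Let $0<\lambda<\Lambda$ and $\epsilon\in(0,1)$, and let either
\begin{align*}
  c\in[1,\tfrac{1+\kappa}2]\quad&\text{and}\quad
  m=m_{\mathrm{Ric}}\coloneqq\Bigl\lceil\frac{\log_2(2c/\epsilon)}{|\log_2\rho_1|}\Bigr\rceil,\qquad\text{or}\\
  c\in[1,\kappa]\quad&\text{and}\quad
  m=m_{\mathrm{cg}}\coloneqq\Bigl\lceil\frac{\log_2(4c/\epsilon)}{|\log_2\rho|}\Bigr\rceil.
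\end{align*}
Then some network $\Phi$ satisfies $\|A^{-1}r-\Phi(A,r)\|\le\epsilon$ on $\calD$ and
\[
  \frakL(\Phi)\le C\,m\log_2(mn/\epsilon),\qquad
  \frakM(\Phi)\le C\,m\log_2(mn/\epsilon)\,\eta,
\]
where $C$ does not depend on $m$, $n$, $\eta$, or $\epsilon$.
\end{theorem}

\begin{remark}\label{rem:log}
As usual, the logarithmic factor has to be read as $\max\{1,\log_2(mn/\epsilon)\}$. This matters only if $m=n=1$ and $\epsilon>\frac12$. There the convention is unavoidable, since the bound on the number of layers would otherwise tend to zero as $\epsilon\to1$.
\end{remark}

\section{Main result}\label{sec:results}

One statement covers both cases of Theorem~\ref{thm:DMU}.

\begin{theorem}[Approximation via second-order Richardson iteration]\label{thm:main}
Let $0<\lambda<\Lambda$, $\epsilon\in(0,1)$, and $c\in[1,\kappa]$. For every $m\in\N$ with
\begin{equation}\label{eq:m}
  c\rho^m\le\frac\epsilon2,
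\end{equation}
there is a neural network $\Phi$ such that
\[
  \sup_{(A,r)\in\calD}\|A^{-1}r-\Phi(A,r)\|\le\epsilon
\]
and
\begin{itemize}
\item[(i)] $\frakL(\Phi)\le 16\,m\log_2(2mn/\epsilon)$,
\item[(ii)] $\frakM(\Phi)\le 640\,m\log_2(2mn/\epsilon)\,\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DMU}]
In both cases $c\le\kappa$. Condition~\eqref{eq:m} holds because $c\rho^{m_{\mathrm{cg}}}\le\epsilon/4$ and $c\rho^{m_{\mathrm{Ric}}}\le c\rho_1^{m_{\mathrm{Ric}}}\le\epsilon/2$. Since $\log_2(2mn/\epsilon)\le2\max\{1,\log_2(mn/\epsilon)\}$, Theorem~\ref{thm:main} gives the claim with $C=1280$.
\end{proof}

\begin{remark}[Finite element matrices]
Since $\rho\le\exp(-2/\sqrt\kappa)$, one may take $m=\lceil\frac12\sqrt\kappa\,\ln(2c/\epsilon)\rceil$. For second-order elliptic problems on quasi-uniform meshes in dimension $d$, where $\eta=\calO(n)$ and $\kappa=\calO(n^{2/d})$, this gives $\calO(n^{1+1/d}\log^2(n/\epsilon))$ weights, in agreement with~\cite{DMU26}.
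\end{remark}

\section{Preliminaries for the proof}\label{sec:prelim}

Fix $s\in\N$ and $z>0$, to be chosen in Section~\ref{sec:proof}. The network will carry out the iteration
\begin{equation}\label{eq:iter}
  x^{-1}=x^0=0,\qquad
  x^{k+1}=(1+\rho)\bigl(x^k+r-A\odot x^k\bigr)-\rho\,x^{k-1},
\end{equation}
where $A\odot u$ is the following substitute for $Au$. For $a,b\in\R$ let
\[
  p_0=\tfrac12|a+b|,\quad q_0=\tfrac12|a-b|,\qquad
  p_{\ell+1}=|p_\ell-2^{-\ell-1}|,\quad q_{\ell+1}=|q_\ell-2^{-\ell-1}|,
\]
and define
\begin{equation}\label{eq:prod}
  \pi(a,b)=\sum_{\ell=0}^{s-1}2^{-\ell}(p_\ell-q_\ell),\qquad
  (A\odot u)_i=z\sum_{j:\,(i,j)\in P}\pi(A_{ij},u_j/z).
\end{equation}

\begin{lemma}[approximate product, cf.~\cite{Yar17,Huy25}]\label{lem:prod}
If $A$ vanishes outside $P$, $\|A\|\le1$, and $\|u\|\le z$, then $\|Au-A\odot u\|\le z\eta\,4^{-s}$.
\end{lemma}

\begin{proof}
Let $|a|,|b|\le1$. By induction, $p_\ell,q_\ell\in[0,2^{-\ell}]$. Squaring the recursions gives
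\[
  p_{\ell+1}^2-q_{\ell+1}^2=p_\ell^2-q_\ell^2-2^{-\ell}(p_\ell-q_\ell).
\]
Since $p_0^2-q_0^2=ab$, summation over $\ell$ yields
\begin{equation}\label{eq:proderr}
  |ab-\pi(a,b)|=|p_s^2-q_s^2|\le4^{-s}.
\end{equation}
Apply this to the $\eta$ pairs $(A_{ij},u_j/z)$ and add up the errors.
\end{proof}

\begin{lemma}[network for the iteration]\label{lem:net}
For every $K\in\N$, the map $(A,r)\mapsto x^K$ defined by~\eqref{eq:iter} is realized exactly by a network with $L=K(s+1)$ layers and at most $40\eta L$ weights.
\end{lemma}

\begin{proof}
We work with a state $\xi=(A,r,u,v,p,q)$, where $r,u,v\in\R^n$ and $A,p,q$ are indexed by $P$. In each of the following stages all assignments are simultaneous, and the remaining variables are copied. The first stage is
\begin{gather*}
  u\leftarrow(1+\rho)(u+r)-\rho v,\qquad v\leftarrow u,\\
  p_{ij}\leftarrow\tfrac12|A_{ij}+u_j/z|,\qquad q_{ij}\leftarrow\tfrac12|A_{ij}-u_j/z|.
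\end{gather*}
It is followed, for $\ell=0,\dots,s-1$, by the stage
\begin{gather*}
  u_i\leftarrow u_i-(1+\rho)\,z\,2^{-\ell}\sum_{j:\,(i,j)\in P}(p_{ij}-q_{ij}),\\
  p_{ij}\leftarrow|p_{ij}-2^{-\ell-1}|,\qquad q_{ij}\leftarrow|q_{ij}-2^{-\ell-1}|.
\end{gather*}
By~\eqref{eq:prod}, these $s+1$ stages turn $(u,v)=(x^k,x^{k-1})$ into $(x^{k+1},x^k)$. Running them $K$ times from the state $(A,r,0,0,0,0)$ thus produces $u=x^K$ in $L$ stages.

Each stage has the form $\xi\mapsto\sigma(W\xi+b)$, where $\sigma$ takes absolute values in the coordinates $p,q$ and leaves the others unchanged. Together, $W$ and $b$ have at most $5\eta+5n$ non-zero entries in a stage of the first kind and $7\eta+3n$ in one of the second kind, hence at most $10\eta$. Moreover, $\sigma(y)=y_++D(-y)_+$, where $D$ is diagonal with entries $1$ in the coordinates $p,q$ and $-1$ elsewhere. The ReLU layer with matrix and bias
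\[
  \begin{pmatrix}W&WD\\-W&-WD\end{pmatrix},\qquad\begin{pmatrix}b\\-b\end{pmatrix}
\]
therefore maps $(y,-y)_+$ to $(y',-y')_+$ with $y'=W\sigma(y)+b$, and it has at most $40\eta$ weights. Take one such layer per stage. In the very first layer keep only the columns of the left half that belong to $(A,r)$. In the last layer, which has no activation, keep only the rows of the upper half that belong to $u$.
\end{proof}

\section{Second-order Richardson method - proof of Theorem~\ref{thm:main}}\label{sec:proof}

Dividing $A$ and $r$ by $\Lambda$ changes neither $A^{-1}r$ nor $\kappa$ nor $c$, and it only rescales the first matrix of a network. We may therefore assume that $\Lambda=1$ and $\lambda=1/\kappa$. The next lemma is the core of the proof.

\begin{lemma}[inexact iteration]\label{lem:iter}
Let $(A,r)\in\calD$, $x=A^{-1}r$, $k\ge0$, and $\delta\ge0$. If the iterates~\eqref{eq:iter} satisfy $\|Ax^j-A\odot x^j\|\le\delta$ for $0\le j<k$, then
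\[
  \|x^k-x\|\le\sqrt2\,c\,\rho^{k/2}+2k\sqrt\kappa\,\delta.
\]
\end{lemma}

\begin{proof}
With the symmetric matrix $H=(1+\rho)(I-A)$, the errors $e^j=x^j-x$ obey
\[
  e^{j+1}=He^j-\rho\,e^{j-1}+d^j,\qquad d^j=(1+\rho)(Ax^j-A\odot x^j),
\]
and $\|d^j\|\le2\delta$ for $j<k$. Consider the quadratic form
\[
  E(u,v)=\|u\|^2-u^\top Hv+\rho\|v\|^2,\qquad u,v\in\R^n.
\]
For $w=Hu-\rho v$ we have the identity
\begin{equation}\label{eq:identity}
  E(w,u)=w^\top(w-Hu)+\rho\|u\|^2=\rho\bigl(\|u\|^2-w^\top v\bigr)=\rho\,E(u,v).
\end{equation}
Further, $\|I-A\|\le1-1/\kappa=4\rho/(1+\rho)^2$ gives $\|H\|^2\le4\rho(1-1/\kappa)$. By Young's inequality, $u^\top Hv\le(1-1/\kappa)\|u\|^2+\rho\|v\|^2$, that is,
\begin{equation}\label{eq:lower}
  E(u,v)\ge\|u\|^2/\kappa.
\end{equation}
In particular, $E$ is non-negative, so $\sqrt E$ satisfies the triangle inequality.

Put $N_j=E(e^j,e^{j-1})^{1/2}$. From~\eqref{eq:identity} and $E(d^j,0)=\|d^j\|^2$ we get
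\[
  N_{j+1}\le\sqrt\rho\,N_j+2\delta\qquad\text{for }0\le j<k.
\]
Since $e^0=e^{-1}=-x$, the initial value satisfies $N_0^2=E(x,x)=(1+\rho)\,x^\top r\le2c^2/\kappa$. Hence $N_k\le\rho^{k/2}\sqrt{2/\kappa}\,c+2k\delta$, and $\|e^k\|\le\sqrt\kappa\,N_k$ by~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ be the network of Lemma~\ref{lem:net} with
\[
  K=2m,\qquad z=3c,\qquad s=\lceil\log_2(64m^2n/\epsilon)\rceil.
\]

(a) We first estimate the error. By~\eqref{eq:m} and Bernoulli's inequality, we have $\frac12\ge\rho^m\ge1-2m/(\sqrt\kappa+1)$. Thus $\sqrt\kappa\le4m$ and $c\le\kappa\le16m^2$. For $\delta=z\eta\,4^{-s}$ it follows that
\begin{equation}\label{eq:delta}
  2K\sqrt\kappa\,\delta=12\,mc\sqrt\kappa\,\eta\,4^{-s}\le768\,m^4n^2\,4^{-s}\le\frac\epsilon4.
\end{equation}
Let $(A,r)\in\calD$, $x=A^{-1}r$, and $0\le k\le K$. Suppose that $\|x^j\|\le z$ for $0\le j<k$. Then Lemmas~\ref{lem:prod} and~\ref{lem:iter} and~\eqref{eq:delta} give
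\begin{equation}\label{eq:err}
  \|x^k-x\|\le\sqrt2\,c\,\rho^{k/2}+\frac\epsilon4,
\end{equation}
and so $\|x^k\|\le c+\sqrt2\,c+\frac14\le z$. By induction, \eqref{eq:err} holds for all $k\le K$. For $k=K=2m$, condition~\eqref{eq:m} yields
\[
  \|\Phi(A,r)-A^{-1}r\|\le\Bigl(\frac{\sqrt2}2+\frac14\Bigr)\epsilon<\epsilon.
\]

(b) Since $s+1\le8+\log_2(m^2n/\epsilon)\le8\log_2(2mn/\epsilon)$, the counts in Lemma~\ref{lem:net} give (i) and (ii).
\end{proof}

\section{Extensions}\label{sec:ext}

Two refinements require only a different choice of $s$. Neither is needed for Theorem~\ref{thm:DMU}.

\subsubsection*{Depth independent of the dimension}
Let $\eta_{\max}$ be the largest number of positions of $P$ in one row. Then $n$ can be replaced by $\eta_{\max}$ in Theorem~\ref{thm:main}, with the constants $30$ and $1200$ in place of $16$ and $640$.

Indeed, the reflections defining $p_\ell$ and $q_\ell$ are $1$-Lipschitz, so $|p_s-q_s|\le|p_0-q_0|=\min\{|a|,|b|\}$. The error in~\eqref{eq:proderr} is therefore at most $2^{1-s}\min\{|a|,|b|\}$. If the matrix $A$ in Lemma~\ref{lem:prod} is symmetric, then each of its rows and columns has at most $\eta_{\max}$ non-zero entries, and the Cauchy--Schwarz inequality gives
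\[
  \|Au-A\odot u\|^2\le4^{1-s}\sum_{i=1}^n\Bigl(\sum_{j:\,A_{ij}\ne0}|u_j|\Bigr)^2\le4^{1-s}\eta_{\max}^2\|u\|^2.
\]
We may thus use $\delta=2^{1-s}\eta_{\max}z$ in part (a) of the proof. With $s=\lceil\log_2(2^{13}m^4\eta_{\max}/\epsilon)\rceil$ we again have $2K\sqrt\kappa\,\delta\le1536\,m^4\eta_{\max}2^{-s}\le\epsilon/4$, and now $s+1\le15\log_2(2m\eta_{\max}/\epsilon)$.

\subsubsection*{Larger right-hand sides}
The assumption $c\le\kappa$ enters the proof of Theorem~\ref{thm:main} only through~\eqref{eq:delta}. If $s$ is increased by $\lceil\log_4c\rceil$, then $2K\sqrt\kappa\,\delta\le\epsilon/4$ for every $c\ge1$. Hence the theorem holds for all $c\ge1$ with $\log_2(2cmn/\epsilon)$ in (i) and (ii), as anticipated in~\cite[Rem.~3.3]{DMU26}.

\end{document}
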